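# Classifying the Next-Free LTL Formulas That Have a Converse Lyapunov Theorem in Compact Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear temporal logic (LTL) formulas without the next operator admit necessary and sufficient Lyapunov-like conditions. The systems are hybrid inclusions with compact data and convex-valued flow maps. A formula is required at all times along all complete solutions, and propositions are read conservatively on their boundaries. Every formula belongs to one of three classes, and the class is decidable. The first class consists of the formulas that reduce to conjunctions of certain until clauses. Exactly for these formulas, satisfaction is always robust, always has a stationary certificate, and is semidecidable for semialgebraic systems. The second class consists of the remaining recurrence properties. Their satisfaction is equivalent to the existence of a smooth certificate with one auxiliary decaying variable, with no robustness assumption. For all other formulas, including eventual conditional invariance, no criterion that imposes Borel conditions on countably many continuous functions is both necessary and sufficient.

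## I. Introduction

### A. Background and Motivation

Han, Maghenem, and Sanfelice [1] certify the weak and strong until formulas $p\,\mathcal U_w q$ and $p\,\mathcal U_s q$ for hybrid inclusions. They reduce these formulas to conditional invariance (CI), eventual conditional invariance (ECI), and finite-time attractivity, and they propose using automata to reach more complex formulas. Their Lyapunov-like conditions are sufficient, as are the automata-based conditions in [2], [3]. This leaves a basic question about the whole program: for which formulas can such conditions also be necessary?

The known answers concern individual properties. Asymptotic stability of a compact set [4] and global recurrence of a bounded open set [5] are equivalent to the existence of smooth Lyapunov functions. Converse theorems for safety [6], [7] and for reach-avoid-stay specifications [8] assume that the property holds robustly. Without robustness, safety of a differential inclusion is characterized in [9] by time-varying barrier functions, whose regularity depends on that of the system. That work leaves continuous and smooth barrier functions for hybrid systems open. In other settings, completeness results have recently been obtained for robust reachability in dynamic logic [10] and for stochastic differential equations [11].

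### B. Contributions

We answer the question for every next-free formula $f$, for the compact systems and the semantics of Section II. Since every state is initial, only $\Box f$ matters. An initial set can be expressed by a proposition $o$.

| Class | Form of $\Box f$ | Complete certificates | Examples of $f$ |
|---|---|---|---|
| I | $\Box$ of a conjunction of until clauses | stationary, even piecewise polynomial | $p\to p\,\mathcal U_w q$; $o\to p\,\mathcal U_s q$; $\Box\Diamond q$ |
| II | any other recurrence property | smooth, with one decaying variable | $o\to\Box p$ (CI); $o\to p\,\mathcal U_w q$; $o\to\Box\Diamond q$ |
| III | not a recurrence property | no Borel criterion | $o\to\Diamond\Box p$ (ECI); $\Box\Diamond r\to\Box\Diamond q$ |

- Theorem 6.1 characterizes Class I. An until clause is one of the two formulas of [1], with a target that may contain nested strong untils. Outside this class, no system of finite, mechanically checkable proofs is both sound and complete, even for polyhedral systems in $\mathbb R^3$.
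- Theorem 6.2 gives a smooth converse theorem for Classes I and II and shows that it extends to no other formula.
- Corollary 4.6 settles the smooth converse safety problem of [9] for compact hybrid systems with closed initial sets.

Several ingredients are classical. The recurrence class is due to Landweber [12] and Manna and Pnueli [13], and Proposition 3.1 is essentially Landweber's theorem in algebraic form. Section V adapts Harel's argument for the high undecidability of fairness [14] and the affine simulation of machines [15]. Inflating a system before smoothing is standard in converse Lyapunov theory [4], and exponential inequalities like (2) below are used for reach-avoid problems in [16]. To our knowledge, the characterization of Class I, the converse theorems at this generality, and the resulting classification are new.

Section II fixes the setting. Section III analyzes formulas, Section IV constructs certificates, and Section V proves the obstructions. Section VI combines them.

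**Notation.** The closed unit ball is $\mathbb B$, and $|x|_R$ is the distance from $x$ to $R$. For a finite alphabet $\Sigma$, the sets of finite and infinite words are $\Sigma^*$ and $\Sigma^\omega$. The latter has the product topology. Two words are *stutter equivalent* if they differ only in the finite, positive lengths of their blocks of equal letters. An $F_\sigma$ set is a countable union of closed sets.

## II. Preliminaries

### A. Hybrid Systems

We consider

$$
\mathcal H:\quad \dot x\in F(x)\ \ (x\in C),\qquad x^+\in G(x)\ \ (x\in D)
$$

in $\mathbb R^n$, with solutions $\phi(t,j)$ defined as in [1], [4]. A solution is *complete* if $t+j$ is unbounded on its domain, so Zeno solutions are included.

**Assumption 2.1 (Standing assumption).** The graphs of $F$ over $C$ and of $G$ over $D$ are compact. Both maps have nonempty values there, and the values of $F$ are convex.

Let $X:=C\cup D\cup G(D)$. For $\delta>0$, the inflated system $\mathcal H_\delta$ has flow set $C+\delta\mathbb B$, jump set $D+\delta\mathbb B$, and maps

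$$
F_\delta(x):=\overline{\mathrm{co}}\,F((x+\delta\mathbb B)\cap C)+\delta\mathbb B,\qquad
G_\delta(x):=G((x+\delta\mathbb B)\cap D)+\delta\mathbb B .
$$

Each system comes with closed *regions* $R_a$, $a\in\Sigma$, that cover $\mathbb R^n$. It is *semialgebraic* if its data and regions are given by Boolean combinations of polynomial inequalities with rational coefficients. It is *polyhedral* if these inequalities are linear, and it is a *jump system* if $C=\emptyset$.

### B. LTL and Until Operators

A *condition* is a subset of $\Sigma$. It holds on a word if it contains the first letter. Formulas are built from conditions using Boolean connectives and $\mathcal U_s$. The formula $f_1\,\mathcal U_s f_2$ holds on a word if some suffix satisfies $f_2$ and all earlier suffixes satisfy $f_1$. As usual,

$$
\Diamond f:=\mathrm{true}\ \mathcal U_s f,\qquad \Box f:=\neg\Diamond\neg f,\qquad f_1\,\mathcal U_w f_2:=(f_1\,\mathcal U_s f_2)\vee\Box f_1 .
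$$

All these formulas are invariant under stutter equivalence.

**Definition 2.2 (Until clauses).** A *strong-until formula* is built from conditions using only $\wedge$, $\vee$, and $\mathcal U_s$. An *until clause* is a formula $p\to p\,\mathcal U_w\psi$ or $p\to p\,\mathcal U_s\psi$, where $p$ is a condition and $\psi$ is a strong-until formula.

A solution may cross region boundaries infinitely often in finite time, so some care is needed to associate words with it. A *piece* of $\phi$ is a nonempty compact order interval of $\operatorname{dom}\phi$. Two pieces are *consecutive* if the first ends at some $(t,j)$ and the second begins at $(t,j)$ or $(t,j+1)$. A *margin* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,\infty)$.

**Definition 2.3 (Itinerary).** An infinite word $a_0a_1\cdots$ is an *$\varepsilon$-itinerary* of a complete solution $\phi$ if there are consecutive pieces $I_0,I_1,\dots$ covering $\operatorname{dom}\phi$ such that

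$$
|\phi(t,j)|_{R_{a_i}}\le\varepsilon(t+j)\qquad\forall (t,j)\in I_i .
$$

Finite itineraries of compact portions of solutions are defined in the same way.

Itineraries exist for every margin, by uniform continuity on compact portions.

**Definition 2.4 (Satisfaction).** The system $\mathcal H$ *satisfies* $f$ if every complete solution has a margin $\varepsilon$ such that all its $\varepsilon$-itineraries satisfy $\Box f$. It satisfies $f$ *robustly* if $\mathcal H_\delta$ satisfies $f$ for some $\delta>0$.

**Remark 2.5.** Given atomic propositions, let $\Sigma$ be the set of valuations and $R_a$ the closure of the set of states with valuation $a$. If the regions are disjoint on $X$, Definition 2.4 is the usual semantics.

Otherwise, a boundary point may be read as any adjacent valuation. For a closed set $O$ and an open set $P$, the formulas $o\to\Box p$ and $o\to\Diamond\Box p$ still say that complete solutions from $O$ stay in $P$ and eventually stay in $P$, respectively. Unlike in [1], grazing the boundary of a closed set $P$ counts against $\Box p$. The margin depends on the solution and may decay arbitrarily fast, so no robustness of the dynamics is assumed.

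Throughout, $K\subset\Sigma^\omega$ is the set of words that violate $\Box f$. Thus

$$
K=\Sigma^*K. \tag{1}
$$

We call $\Box f$ a *recurrence property* if $K$ is $F_\sigma$. Equivalently, a deterministic Büchi automaton recognizes $\Box f$ [12].

### C. Monitors and Certificates

**Definition 2.6 (Monitor).** A *monitor* is a finite directed graph with vertex set $S$, a loop at every vertex, labels $\ell:S\to\Sigma$, and disjoint subsets $S_0,S_c\subset S$, such that no edge leaves $S_c$.

- An *alarm edge* is an edge from $S\setminus S_c$ to $S_c$.
- A word is *accepted* if it labels an infinite path that starts in $S_0$ and enters $S_c$.
- The monitor is *memoryless* if $S_0=S\setminus S_c$.
- It is a monitor *for $f$* if it accepts exactly $K$.

A complete solution is *flagged* if, for every margin, it has an accepted itinerary. Given a monitor for $f$, the system satisfies $f$ exactly when no solution is flagged. Write $X_s:=X\cap R_{\ell(s)}$.

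Our certificates use an auxiliary variable with $\dot\sigma=-\sigma$ and $\sigma^+=\sigma/2$.

**Definition 2.7 (Certificate).** A *certificate* is a family of $\mathcal C^1$ functions $V_s:[0,1]\times\mathbb R^n\to\mathbb R$, $s\in S$, such that, for all $\sigma\in(0,1]$:

- **(C1)** $V_s(0,\cdot)=0$ for all $s$, and $V_s(1,x)\le0$ for $s\in S_0$ and $x\in X_s$.
- **(C2)** $-\sigma\,\partial_\sigma V_s(\sigma,x)+\langle\nabla_xV_s(\sigma,x),\eta\rangle\le0$ for $x\in C\cap X_s$ and $\eta\in F(x)$.
- **(C3)** $V_{s'}(\sigma,x)\le V_s(\sigma,x)$ for each edge $s\to s'$ and $x\in X_s\cap X_{s'}$.
- **(C4)** $V_{s'}(\sigma/2,\eta)\le V_s(\sigma,x)$ for each edge $s\to s'$, $x\in D\cap X_s$, and $\eta\in G(x)\cap X_{s'}$.

On alarm edges, (C3) and (C4) must be strict. The certificate is *stationary* if $V_s(\sigma,x)=\sigma v_s(x)$.

For a stationary certificate, (C2)–(C4) become the autonomous inequalities

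$$
\langle\nabla v_s(x),\eta\rangle\le v_s(x),\qquad v_{s'}(x)\le v_s(x),\qquad v_{s'}(\eta)\le2v_s(x). \tag{2}
$$

**Example 2.8 (Thermostat).** Restrict the thermostat of [1] to $z\in[z_{\min},z_{\max}]$. Let $\Sigma=\{p,q\}$, where $p$ means that the heater is on and $q$ that it is off. In mode $p$ we have $\dot z=z_o+z_\triangle-z>0$, and every jump leaves this mode.

For $f=(p\to p\,\mathcal U_s q)$ we have $K=\Sigma^*p^\omega$. A memoryless monitor consists of the complete graph on $\Sigma$, with alarm edges to one further vertex $s$ labeled $p$. Take $v_s=-1/(z_o+z_\triangle-z)$ near $X$, and take the other functions to be zero. This is a stationary certificate. $\triangle$

## III. Characterizing Formulas Using Two Conditions on Words

We use the following facts about Arnold's syntactic congruence $\approx_L$ of an $\omega$-regular language $L$ [17], [18]. It is a computable congruence of finite index on nonempty finite words. We give the empty word its own class. A nonempty word $e$ is *idempotent* if $ee\approx_L e$.

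- **(W1)** Replacing the factors of an infinite product by congruent ones does not change membership in $L$.
- **(W2)** By Ramsey's theorem, every infinite word factors as $ue_1e_2\cdots$, where all $e_i$ are congruent to one idempotent $e$ and $ue\approx_Lu$.
- **(W3)** If $L$ is first-order definable, so is each class of $\approx_L$. First-order definability is equivalent to definability in LTL with next.
- **(W4)** If $L$ is stutter invariant, then $aa\approx_La$ for each letter $a$.

Write $\approx$ for $\approx_K$. The classification rests on the following conditions, in which $u$ is any finite word, $v$ is any infinite word, and $e,h$ are any idempotents:

$$
\textbf{(R)}\qquad uh^\omega\in K\ \text{ and }\ he\approx h\quad\Longrightarrow\quad uhe^\omega\in K,
$$

$$
\textbf{(L)}\qquad uev\in K\quad\Longrightarrow\quad ue^\omega\in K\ \text{ or }\ ev\in K .
$$

Condition (L) says that a violation which survives an arbitrarily long wait is visible on one side of the wait. By (W1) and (W2), it suffices to test words $v=v_1v_2^\omega$, and only the classes of the finite words matter. Hence both conditions are decidable from $f$.

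Call a subset of $\Sigma^\omega$ *basic* if it is closed, stutter invariant, and first-order definable. By Lemma A.1, these are exactly the complements of the sets defined by strong-until formulas.

Every basic set $Z$ has a finite graph. Its vertices are the pairs $(c,b)$, labeled $b$, where $c$ is the $\approx_Z$-class of a word that ends in $b$ and is a prefix of a word of $Z$. There is an edge $(c,b)\to(cb',b')$ whenever the latter pair is a vertex. By (W4), every vertex has a loop. Since $Z$ is closed, it is exactly the set of labels of infinite paths from the *start vertices* $([b],b)$.

### A. Recurrence Properties

**Proposition 3.1 (Existence of monitors).** *The following are equivalent:*

1. *$\Box f$ is a recurrence property.*
2. *Condition (R) holds.*
3. *There is a monitor for $f$.*

*Proof.* 3) ⇒ 1). The labels of the infinite paths from a given vertex form a closed set. Hence a monitor accepts an $F_\sigma$ set.

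1) ⇒ 2). Suppose that $u,e,h$ violate (R). Map a binary sequence to the word that begins with $uh$ and continues with $e$ for each $0$ and $h$ for each $1$. This map is continuous. By (W1), the preimage of $K$ consists of the sequences with infinitely many ones. That set is comeager and has empty interior, so it is not $F_\sigma$.

2) ⇒ 3). For an idempotent $h$ and a letter $b$, let

$$
Y_{h,b}:=\{y\in b\Sigma^\omega:\ \text{for each prefix } r\text{ of }y\text{ there is } r'\text{ with } hrr'\approx h\}.
$$

There are finitely many such sets, and they are basic by (W3) and (W4). For each of them, let $U_Y:=\{u\in\Sigma^*:uY\subset K\}$, which is a union of classes. We claim that

$$
K=\bigcup_Y\,\{uy:\ u\in U_Y\text{ nonempty},\ y\in Y\}. \tag{3}
$$

The inclusion $\supset$ is clear. Factor a word of $K$ as $uh_1h_2\cdots$ according to (W2), with idempotent $h$. Its tail $h_1h_2\cdots$ belongs to some $Y=Y_{h,b}$, so it suffices to prove $uY\subset K$.

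Factor $y\in Y$ as $re_1e_2\cdots$ with $re\approx r$, and choose $r'$ with $hrr'\approx h$. The word $g:=r'hr$ is idempotent and satisfies $ge\approx g$. Since $u\approx uh$, we also have $urg\approx ur$. Moreover,

$$
uhr\,g^\omega=u(hrr')^\omega\in K,
$$

so $urg^\omega\in K$. Condition (R) gives $urge^\omega\in K$, and hence $uy\in K$. This proves (3).

To build the monitor, take all pairs $(c,b)$ where $c$ is the $\approx$-class of a word ending in $b$. Use the edges $(c,b)\to(cb',b')$ and the initial vertices $([b],b)$. Let $S_c$ be the disjoint union of the graphs of the sets $Y$. Whenever $c\subset U_Y$, add alarm edges from $(c,b)$ to the start vertices of $Y$. By (3), this monitor accepts $K$. ∎

### B. Conjunctions of Until Clauses

**Proposition 3.2 (Normal form).** *Conditions (R) and (L) together imply the following two properties, which are equivalent:*

1. *$K=\bigcup_{a\in\Sigma}\Sigma^*aZ_a$ for some basic sets $Z_a$.*
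2. *$\Box f$ is equivalent to $\Box f'$ for a finite conjunction $f'$ of until clauses.*

*If these properties hold, then $f$ has a memoryless monitor.*

*Proof.* Assume (R) and (L). For each $Y$ in (3) and each letter $a$, let

$$
M_{a,Y}:=\{r\in\Sigma^*:\ ar\in U_Y,\ r\notin U_Y\}.
$$

Put $Z_{a,Y}:=Y$ if $Y\subset K$, and $Z_{a,Y}:=\operatorname{cl}(M_{a,Y}Y)$ otherwise. Let $Z_a:=\bigcup_YZ_{a,Y}$.

*The sets $Z_a$ are basic.* All words of $Y$ start with the same letter $b$. Thus $M_{a,Y}$ is invariant under stuttering and under adding or removing a final $b$. It follows that $M_{a,Y}Y$ is stutter invariant, and it is first-order definable by (W3). Closure preserves both properties. Indeed, the closure of a language $L$ consists of the words all of whose prefixes extend to words of $L$, and these prefixes form a union of $\approx_L$-classes.

*Every word of $K$ lies in some $\Sigma^*aZ_a$.* Write the word as $uy$ as in (3). If $Y\subset K$, let $a$ be the last letter of $u$. Otherwise the empty word is not in $U_Y$, so the shortest suffix of $u$ that lies in $U_Y$ has the form $ar$ with $r\in M_{a,Y}$.

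*Conversely, $aZ_{a,Y}\subset K$.* If $Y\subset K$, this follows from (1). Otherwise, let $z=\lim r_iy_i$ with $r_i\in M_{a,Y}$ and $y_i\in Y$. If the lengths of the $r_i$ have a bounded subsequence, then $z\in M_{a,Y}Y$ because $Y$ is closed, and so $az\in K$.

If not, factor $z=ue_1e_2\cdots$ by (W2). For some large $i$ we have $r_i=ue_1r$. Since $r_i\notin U_Y$, there is $y\in Y$ with $ue_1ry\notin K$. By (1), $e_1ry\notin K$. On the other hand, $aue_1ry\in K$ because $ar_i\in U_Y$. Condition (L) now gives $aue_1^\omega\in K$, and hence $az\in K$. Together with (1), this proves 1).

1) ⇒ 2). Let the strong-until formula $\psi_a$ define the complement of $Z_a$. By stutter invariance, $K$ is the union over $a$ of the sets

$$
\Sigma^*(Z_a\cap a\Sigma^\omega)\qquad\text{and}\qquad\Sigma^*a\,(Z_a\setminus a\Sigma^\omega).
$$

Their complements are defined, respectively, by

$$
\Box\big(a\to a\,\mathcal U_s(a\wedge\psi_a)\big)\qquad\text{and}\qquad\Box\big(a\to a\,\mathcal U_w(\neg a\wedge\psi_a)\big).
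$$

2) ⇒ 1). Finite unions of basic sets are basic, so it suffices to treat one clause. A strong clause is itself equivalent to a strong-until formula. The words violating it therefore form a basic set $Z$, and we take $Z_a:=\{z:az\in Z\}$.

If $p\to p\,\mathcal U_w\psi$ fails at some position, it also fails at the last position before $p$ next becomes false. We therefore take $Z_a:=\emptyset$ for $a\notin p$, and

$$
Z_a:=\{z:\ z\not\models p,\ z\not\models\psi,\ az\not\models\psi\}\qquad\text{for }a\in p .
$$

Finally, assume 1). Let $S_0$ be the complete graph on $\Sigma$, and let $S_c$ be the disjoint union of the graphs of the $Z_a$. Join each $a\in S_0$ to the start vertices of $Z_a$. This is a memoryless monitor for $f$. ∎

## IV. Necessary and Sufficient Conditions Using Monitors

In this section, the monitor is arbitrary.

### A. Sufficiency of Certificates

Let $J$ be a piece of a solution $\phi$. A pair $(s,s')$ is a *transfer* of $J$ if, for every constant $\varepsilon>0$, some $\varepsilon$-itinerary of $\phi|_J$ labels a path from $s$ to $s'$. Since $S$ is finite, there is $\varepsilon_J>0$ such that every pair realized with margin $\varepsilon_J$ is a transfer.

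**Lemma 4.1 (Chains).** *Divide the domain of a complete solution into pieces $J_0,J_1,\dots$, each beginning where the previous one ends. The solution is flagged if and only if there is a sequence $s_0,s_1,\dots$ that starts in $S_0$, enters $S_c$, and has $(s_i,s_{i+1})$ a transfer of $J_i$ for all $i$.*

*Proof.* Because of the loops, paths along itineraries can be cut and joined at any hybrid time. If the solution is flagged, choose a margin that is at most $\varepsilon_{J_i}$ on each $J_i$, and cut an accepting path at the ends of the $J_i$. Conversely, given a chain and a margin, realize each transfer within that margin and join the paths. ∎

**Proposition 4.2 (Sufficiency).** *If a certificate exists, then no solution is flagged.*

*Proof.* Let $\phi$ be a complete solution, and set $y_s(t,j):=V_s(e^{-t}2^{-j},\phi(t,j))$. We claim that every transfer $(s,s')$ of a piece $J$ satisfies

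$$
y_{s'}(\max J)\le y_s(\min J), \tag{4}
$$

with strict inequality if $s\notin S_c$ and $s'\in S_c$. The difficulty is that the number of edges used may grow without bound as $\varepsilon\to0$.

Fix $\gamma>0$ and a time $t$ in a flow interval of $J$, and suppress $j$. The difference quotients of $\phi$ at $t$ accumulate in $F(\phi(t))$, because $F$ is upper semicontinuous with convex values. By (C2) and closedness of the regions, every sufficiently short subinterval $[\alpha,\beta]\ni t$ has two properties:

- The set $\phi([\alpha,\beta])$ misses every region that does not contain $\phi(t)$.
- For every vertex $r$ with $\phi(t)\in X_r$,
$$
y_r(\beta)-y_r(t)\le\gamma(\beta-t),\qquad y_r(t)-y_r(\alpha)\le\gamma(t-\alpha).
$$

By Cousin's lemma, each flow interval of $J$ has a finite partition into such subintervals, each with its own tag $t$. For a degenerate flow interval, take $\alpha=t=\beta$.

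Now choose $\varepsilon$ so small that any region within $\varepsilon$ of one of the sets $\phi([\alpha,\beta])$ contains the corresponding point $\phi(t)$. Require also that any region within $\varepsilon$ of an endpoint of a jump in $J$ contains that endpoint. Realize $(s,s')$ with this margin.

All vertices visited during $[\alpha,\beta]$ have regions containing $\phi(t)$. Hence (C3) applies at the single point $\phi(t)$ to all edges used in that subinterval. The value of $y$ along the path therefore increases by at most $\gamma(\beta-\alpha)$ from $\alpha$ to $\beta$. By (C4), it does not increase across jumps. By compactness, an alarm edge lowers it by at least some $c>0$ that depends on $J$ but not on $\gamma$. Summing and letting $\gamma\to0$ proves the claim.

Along a chain as in Lemma 4.1, the values in (4) start at or below zero, never increase, and become negative. But they tend to zero by (C1), since $e^{-t}2^{-j}\to0$ and $X$ is compact. So no chain exists. ∎

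### B. A Smooth Converse Theorem

A *$\delta$-run* consists of a solution to $\mathcal H_\delta$ with compact domain, a $\delta$-itinerary of it, and a path labeled by that itinerary. For this purpose, any single point counts as a solution.

We measure elapsed time by $t+j\ln2$. The *duration* of a run is its total elapsed time. If the path uses an alarm edge, the *alarm time* is the time at which the first piece in $S_c$ begins. Runs can be concatenated, and translating a $\delta$-run by $y\in\mathbb R^n$ gives a $(\delta+|y|)$-run.

**Lemma 4.3 (Runs with early alarms are short).** *Suppose that no solution is flagged. For each $k$, there are $\delta>0$ and $N$ such that every $\delta$-run that starts in $S_0$ and has alarm time at most $k$ has duration less than $N$.*

*Proof.* Otherwise, there are such $(1/i)$-runs, along solutions $\phi_i$, whose durations tend to infinity. Pass to a subsequence along which every jump time converges in $[0,\infty]$, counting a missing jump as occurring at $\infty$.

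The flows are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and the convergence theorem for convex differential inclusions, a further subsequence converges on each flow interval to a solution $\phi$ to $\mathcal H$; see [4, Ch. 6]. The limit has either infinitely many jumps or an unbounded last flow interval, so it is complete.

Divide its domain as in Lemma 4.1, with $J_0$ of duration greater than $k+1$, and fix $m$. For large $i$, rescale the flow intervals affinely to obtain a nondecreasing map $\rho_i$ from an initial portion of $\operatorname{dom}\phi_i$ onto $J_0\cup\dots\cup J_m$. This map preserves $j$, and both $\rho_i-\mathrm{id}$ and $\phi\circ\rho_i-\phi_i$ tend uniformly to zero.

The map $\rho_i$ carries the itinerary of $\phi_i$ to an itinerary of $\phi$ whose margin tends to zero. For large $i$, this margin is below $\varepsilon_{J_0},\dots,\varepsilon_{J_m}$. We obtain a chain of $m+1$ transfers with $s_0\in S_0$ and $s_1\in S_c$. König's lemma gives an infinite chain, so $\phi$ is flagged, a contradiction. ∎

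**Theorem 4.4 (Smooth converse).** *No solution is flagged if and only if there is a $\mathcal C^\infty$ certificate.*

*Proof.* Sufficiency is Proposition 4.2. For necessity, fix an integer $k\ge1$. By Lemma 4.3, choose $\delta\in(0,1)$ and $N>k$ such that $\delta$-runs from $S_0$ with alarm time at most $k+1$ have duration less than $N-1$.

Call a run *admissible* if it is a $\delta'$-run for some $\delta'<\delta$. We also admit an empty run of duration zero at every $(x,s)$. For $\tau\in\mathbb R$, define

$$
W_s(\tau,x):=\max\Big(\mathbf 1[\tau+\text{alarm time}<k]-\mathbf 1[\tau+\text{duration}\le N]\Big).
$$

The maximum is over admissible runs from $(x,s)$, and the first term is zero for a run without an alarm edge. Small translates of admissible runs are admissible, so $W_s$ is lower semicontinuous. It has the following properties.

- **(a)** $|W_s|\le1$, and $W_s(\tau,\cdot)=0$ for $\tau>N$.
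- **(b)** $W_s(\tau,\cdot)\le0$ for $s\in S_0$ and $|\tau|\le1$, by the choice of $N$.
- **(c)** If an admissible run of duration $d$ leads from $(x,s)$ to $(x',s')$, then $W_{s'}(\tau+d,x')\le W_s(\tau,x)$. The difference is at least one if the run uses an alarm edge and $\tau+d<k$.

Property (c) follows by concatenation, since a path uses at most one alarm edge.

Let $V_s^k$ be the convolution of $W_s$ in $(\tau,x)$ with a smooth probability density supported in the ball of radius $\delta/3$. For every $|y|\le\delta/3$, the following runs are admissible:

- the flow $x+y+t\eta$ for small $t\ge0$, with $x,\eta$ as in (C2);
- the change of vertex at $x+y$, with $x$ as in (C3);
- the jump from $x+y$ to $\eta+y$, with $x,\eta$ as in (C4).

Averaging (a)–(c) shows that the functions $V_s^k(-\ln\sigma,x)$ satisfy (C1)–(C4) with nonstrict inequalities. They drop by at least one on alarm edges when $-\ln\sigma<k-2$. They vanish near $\sigma=0$, so they are smooth on $[0,1]\times\mathbb R^n$, with bounded derivatives of every order.

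Choose $c_k>0$ so small that the $k$th term of

$$
V_s(\sigma,x):=\sum_{k\ge1}c_kV_s^k(-\ln\sigma,x)
$$

has $\mathcal C^k$ norm at most $2^{-k}$ for every $s$. The sum is smooth and satisfies (C1)–(C4). For each $\sigma>0$, some term makes the alarm inequalities strict. ∎

### C. A Stationary Converse Theorem

**Theorem 4.5 (Stationary converse).** *Suppose that the monitor is memoryless and no solution to $\mathcal H$ is flagged. Then:*

1. *For some $\delta>0$, no solution to $\mathcal H_\delta$ is flagged.*
2. *There is a $\mathcal C^\infty$ stationary certificate.*
3. *There is a stationary certificate whose functions $v_s$ are $\mathcal C^1$ splines with finitely many pieces and rational data.*

*Proof.* Take $\delta$ and $N$ from Lemma 4.3 with $k=1$.

For 1), suppose that a solution to $\mathcal H_\delta$ is flagged. Take an accepted $\delta$-itinerary and discard everything before the end of the last piece preceding the alarm. Since the monitor is memoryless, the remaining path still starts in $S_0$. Its alarm time is at most $\ln2$, and its duration is unbounded. This contradicts the choice of $N$.

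For 2), use admissible runs as in the previous proof. For $s\in S_c$, let $T_s(x)\in[0,\infty]$ be the supremum of the durations of admissible runs from $(x,s)$. This function is lower semicontinuous. Put $w_s:=-\exp(-T_s)$.

An admissible run of duration $d$ from $(x,s)$ to $(x',s')$ within $S_c$ gives

$$
w_{s'}(x')\le e^{d}\,w_s(x).
$$

If $(x',s')$ is reached by an admissible change of vertex or jump along an alarm edge, then $T_{s'}(x')\le N$, because that edge starts in $S_0$.

Let $\gamma:=e^{-N}/2$. For $s\in S_c$, obtain $v_s$ by mollifying $w_s$ with radius $\delta/3$ and adding $\gamma$. For $s\in S_0$, put $v_s:=0$. Averaging as before gives, within $S_c$,

$$
\langle\nabla v_s(x),\eta\rangle\le v_s(x)-\gamma,\qquad v_{s'}(\eta)\le2v_s(x)-\gamma
$$

at the points specified in (C2) and (C4). For edges within $S_c$, we also get $v_{s'}\le v_s$ on the $\delta/3$-neighborhood of $X_s\cap X_{s'}$. Finally, $v_{s'}\le-\gamma$ at every arrival point of an alarm edge. This proves 2).

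For 3), take a grid of rational mesh $h$. Round the grid values of each $v_s$ down to multiples of $h^2$. Use them as coefficients of the centered tensor-product quadratic B-splines whose supports meet a fixed bounded neighborhood of $X$.

As $h\to0$, these splines converge to $v_s$ in $\mathcal C^1$ on $X$, so the inequalities with slack $\gamma$ persist. The inequalities $v_{s'}\le v_s$ persist because rounding is monotone and B-splines are nonnegative with small supports. The zero functions remain zero. ∎

### D. Conditional Invariance

The next result concerns all solutions, complete or not, and does not involve itineraries.

**Corollary 4.6 (Smooth barrier functions).** *Let $O\subset C\cup D$ be closed, and let $X_u\subset X$ be $F_\sigma$, for example closed or relatively open. No solution from $O$ meets $X_u$ if and only if there is a smooth $B:[0,1]\times\mathbb R^n\to\mathbb R$ such that, for all $\sigma\in(0,1]$,*

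$$
\begin{aligned}
&B(1,\cdot)\le0\ \text{ on }O,\qquad B(\sigma,\cdot)>0\ \text{ on }X_u,\\
&-\sigma\,\partial_\sigma B(\sigma,x)+\langle\nabla_xB(\sigma,x),\eta\rangle\le0\qquad\forall x\in C,\ \eta\in F(x),\\
&B(\sigma/2,\eta)\le B(\sigma,x)\qquad\forall x\in D,\ \eta\in G(x).
\end{aligned}
$$

*Proof.* Sufficiency holds because $B$ does not increase along solutions.

For necessity, first let $X_u$ be closed. Add the jumps $x^+=x$ at all points of $X$, which does not change the reachable set. Use three letters $o,*,u$ with regions $O,\mathbb R^n,X_u$. Take the monitor $o\to*\to u$, with loops, $S_0=\{o\}$, and $S_c=\{u\}$. By Lemma 4.1, a flagged solution would start in $O$ and meet $X_u$. So Theorem 4.4 provides a smooth certificate.

Iterating (C4) along the added jumps and using (C1) gives $V_s\ge0$ on $[0,1]\times X_s$. Hence $B:=V_*$ has the required properties and is nonnegative on $[0,1]\times X$. For an $F_\sigma$ set, add the functions obtained for its closed parts, with sufficiently small positive weights. ∎

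## V. Obstructions to Certification

A *program* has finitely many instructions and registers $x\in[0,1]^d$. Each instruction has a nonempty output word, a closed guard, an affine update, and a set of possible successors.

We turn a program into a jump system in $\mathbb R^{d+1}$ by adding an integer coordinate for the location. Each instruction becomes a chain of locations, one for each letter of its output. The guard and the update act on the jump that leaves the chain. The regions are unions of slabs, with boundaries halfway between locations.

For small margins, the itineraries of a complete solution are stutter equivalent to its sequence of letters. That sequence is a suffix of the output of an infinite execution, started from an arbitrary instruction with arbitrary register values.

A counter with value $m$ is stored as $2^{-m}$. Incrementing halves the register. Decrementing doubles it, under the guard $x_i\le1/2$. The zero test is the guard $x_i=1$. Resetting and copying are affine as well, so counter programs give polyhedral systems.

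A family of jump systems is *continuous* if the regions are fixed and the graph of $G$ varies continuously in the Hausdorff metric.

**Proposition 5.1 (Failure of (L)).** *Suppose that (L) fails. Then:*

1. *The polyhedral jump systems in $\mathbb R^3$ that satisfy $f$ do not form a recursively enumerable set.*
2. *There is a continuous family of jump systems $\mathcal H^\theta$ in $\mathbb R^3$, indexed by $\theta\in[0,1]^{\mathbb N}$, such that $\{\theta:\mathcal H^\theta\text{ satisfies }f\}$ is not $F_\sigma$.*

*Proof.* Choose $u,e$ and $v=v_1v_2^\omega$ such that

$$
uev\in K,\qquad ue^\omega\notin K,\qquad ev\notin K .
$$

Then $u$ is nonempty. Given a two-counter machine, use the following program. It outputs $u$ and resets both counters. It then runs the machine, with output $e$ for every instruction, including the halting one. If the machine halts, the program outputs $v_1$ and then $v_2$ forever.

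If the machine halts from zero counters, some output is $ue^mv$ with $m\ge1$, which lies in $K$. Otherwise, whatever the initial state, every infinite output is a suffix of $ue^\omega$ or of some $e^mv$. By (1) and (W1), none of these lies in $K$. The system thus satisfies $f$ exactly when the machine does not halt. This proves 1), by [19].

For 2), after the output $u$, set $(x_1,x_2):=(1,0)$. Replace the machine by a loop that halves $x_1$, with an exit guarded by

$$
\{(2^{-m},\theta_m):m\in\mathbb N\}\cup(\{0\}\times[0,1]).
$$

This guard is compact and depends continuously on $\theta$. By the same reasoning, $\mathcal H^\theta$ satisfies $f$ exactly when $\theta\in(0,1]^{\mathbb N}$. This set is comeager and has empty interior, so it is not $F_\sigma$. ∎

For the next result we use two classical facts. The well-founded binary relations on $\mathbb N$ do not form an analytic set [20]. Well-foundedness of primitive recursive relations is $\Pi^1_1$-complete, and hence not $\Sigma^1_1$ [21].

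**Proposition 5.2 (Failure of (R)).** *Suppose that (R) fails. Then:*

1. *The set of polyhedral jump systems that satisfy $f$ is $\Pi^1_1$-hard.*
2. *There is a continuous family of jump systems $\mathcal H^\theta$ in $\mathbb R^3$, indexed by $\theta\in2^{\mathbb N\times\mathbb N}$, such that $\{\theta:\mathcal H^\theta\text{ satisfies }f\}$ is not analytic.*

*Proof.* Choose $u,e,h$ with $he\approx h$, $uh^\omega\in K$, and $uhe^\omega\notin K$. Given a relation $\theta$, use counters $m$ and $m'$. The program outputs $uh$ and then repeats the following loop:

1. Reset $m'$ and increment it an arbitrary number of times.
2. Test whether $(m,m')\in\theta$, and block if not.
3. Set $m:=m'$, with output $h$.

Every instruction in steps 1 and 2 outputs $e$.

If there is an infinite chain $(m_i,m_{i+1})\in\theta$, an execution starting with $m=m_0$ can follow it. Its output lies in $K$, by (W1).

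Suppose that $\theta$ is well founded. From any initial state, one full pass through the loop leaves a natural number in $m$. Hence every execution completes only finitely many passes. Its output, if infinite, is a suffix of a word

$$
uh\,e^{k_1}h\cdots e^{k_r}h\,e^\omega .
$$

By (W1), this word is not in $K$, and by (1) neither are its suffixes. So the system satisfies $f$ exactly when $\theta$ is well founded.

For 1), implement the test of a primitive recursive relation by a counter program that first resets its work registers. For 2), implement it by the single guard

$$
\{(2^{-m},2^{-m'}):(m,m')\in\theta\}\cup\{x\in[0,1]^2:x_1x_2=0\}.
$$

This guard is compact and continuous in $\theta$. Its second part is never used by registers that hold natural numbers. ∎

## VI. Classification of the Formulas

### A. Formulas with Stationary Certificates

**Theorem 6.1 (Class I).** *For a next-free formula $f$ and systems under Assumption 2.1, the following are equivalent:*

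1. *$\Box f$ is equivalent to $\Box f'$ for a finite conjunction $f'$ of until clauses.*
2. *Every system that satisfies $f$ satisfies it robustly.*
3. *There is a monitor for $f$ such that a system satisfies $f$ if and only if it has a stationary certificate.*
4. *The semialgebraic systems that satisfy $f$ form a recursively enumerable set.*
5. *Conditions (R) and (L) hold.*

*When these hold, the certificate in 3) can be chosen smooth, or alternatively piecewise polynomial with rational data.*

*Proof.* Proposition 3.2 gives 5) ⇒ 1).

Assume 1). Proposition 3.2 provides a memoryless monitor. Proposition 4.2 and Theorem 4.5 then give 2), 3), and the last assertion. For 4), enumerate the semialgebraic systems together with the rational spline candidates. Assumption 2.1 and (C1)–(C4) are first-order statements over the reals, so they are decidable by Tarski's theorem.

The implication 4) ⇒ 5) follows from item 1) of Propositions 5.1 and 5.2.

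Assume 2). In a continuous family of jump systems, the solutions of every member sufficiently near $\mathcal H^\theta$ are solutions to $(\mathcal H^\theta)_\delta$. So the set of satisfying parameters is open, and hence both $F_\sigma$ and analytic. Item 2) of Propositions 5.1 and 5.2 gives 5).

Assume 3). Proposition 3.1 gives (R). If (L) fails, consider the family of Proposition 5.1. Let $A_m$ be the set of $\theta$ for which (C1), (C3), and (C4) hold in stationary form with functions $v_s$ that are $m$-Lipschitz, bounded by $m$, and have slack at least $1/m$ in (2) on alarm edges.

The states of the family stay away from the region boundaries, so the Arzelà–Ascoli theorem shows that $A_m$ is closed. For jump systems, the proof of Proposition 4.2 uses only continuity, so every parameter in $A_m$ is satisfying. By 3), every satisfying parameter lies in some $A_m$. The satisfying set is therefore $F_\sigma$, a contradiction. ∎

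Item 4) does not depend on the form of the certificate. Outside Class I, every sound method that produces finite, mechanically checkable proofs fails on some polyhedral system that satisfies $f$.

### B. Formulas with Smooth Certificates

To rule out other kinds of converse theorem, we use two broad notions.

A *Borel criterion* is a Borel set of pairs $(\mathcal H,V)$. Here $\mathcal H$ ranges over the jump systems with given dimension and regions, under the Hausdorff metric, and $V$ ranges over some Polish space. For example, $V$ may be a sequence of continuous or smooth functions of the state, of time, and of any auxiliary variables.

An *arithmetical criterion* is an arithmetical relation between the description of a polyhedral system $\mathcal H$ and an integer sequence $V$. Such a sequence can encode countably many continuous functions, which need not be computable.

In both cases, the criterion *certifies* $\mathcal H$ if it holds for some $V$.

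**Theorem 6.2 (Smooth converse or no converse).** *Let $f$ be a next-free formula.*

1. *If $\Box f$ is a recurrence property, then $f$ has a monitor. For any monitor for $f$, a system under Assumption 2.1 satisfies $f$ if and only if it has a $\mathcal C^\infty$ certificate.*
2. *Otherwise, for a suitable choice of regions, no Borel criterion certifies exactly the jump systems in $\mathbb R^3$ that satisfy $f$. Moreover, no arithmetical criterion certifies exactly the polyhedral jump systems that satisfy $f$.*

*It is decidable which case holds, and whether the conditions of Theorem 6.1 hold.*

*Proof.* Item 1) follows from Proposition 3.1 and Theorem 4.4.

In case 2), condition (R) fails by Proposition 3.1. The systems certified by a Borel criterion form an analytic set, and so does the preimage of this set under a continuous family. The systems certified by an arithmetical criterion form a $\Sigma^1_1$ set. Proposition 5.2 excludes both.

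Decidability follows from that of (R) and (L). ∎

**Example 6.3 (The formulas in the table).** Letters are written as sets of true propositions.

For a strong-until formula $\psi$, the formula $\Box\psi$ is equivalent to $\Box\bigwedge_a\big(a\to a\,\mathcal U_s(a\wedge\psi)\big)$. Hence $o\to p\,\mathcal U_s q$ and $\Box\Diamond q$ are in Class I, as is the clause $p\to p\,\mathcal U_w q$.

For $o\to\Box p$ and $o\to p\,\mathcal U_w q$, the set $K$ is open, and (L) fails with $u=\{o,p\}$, $e=\{p\}$, and $v=\emptyset^\omega$. For $o\to\Box\Diamond q$, the set $K$ is $F_\sigma$, and (L) fails with $u=\{o\}$, $e=\{q\}$, and $v=\emptyset^\omega$. These formulas are in Class II.

For $o\to\Diamond\Box p$, condition (R) fails with $u=\{o\}$, $e=\{p\}$, and $h$ an idempotent power of the word $\emptyset\{p\}$. For $\Box\Diamond r\to\Box\Diamond q$, it fails with $u$ empty, $e$ the letter $\emptyset$, and $h$ an idempotent power of $\{r\}\emptyset$. These formulas are in Class III. $\triangle$

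## VII. Conclusion

For compact hybrid inclusions under the semantics of Definition 2.4, two decidable conditions determine the converse Lyapunov theory of a next-free LTL formula. Condition (R) decides whether smooth certificates can be complete. Conditions (R) and (L) together decide whether stationary ones can, and they single out the conjunctions of until clauses. Until, CI, and ECI, which [1] relates to one another, lie in three different classes.

The negative results use jumps, so the classes may differ for purely continuous-time systems. Noncompact data and an exact reading of propositions on their boundaries are also not covered by the classification.

## Appendix: Auxiliary Results

We use the following theorem of Chang, Manna, and Pnueli [22], for which a direct proof is given in [23]: *every open, first-order definable subset of $\Sigma^\omega$ is defined by a formula built from conditions using $\wedge$, $\vee$, the next operator $\mathsf X$, and $\mathcal U_s$.* We remove $\mathsf X$ by adapting the translation of Peled and Wilke [24] so that it introduces no $\Box$.

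**Lemma A.1.** *A set $A\subset\Sigma^\omega$ is defined by a strong-until formula if and only if it is open, stutter invariant, and first-order definable.*

*Proof.* Necessity follows by induction on formulas.

For sufficiency, let $\vartheta$ define $A$ as in the theorem above, and let $N$ exceed its nesting depth of $\mathsf X$. Given a word $w$, obtain $\hat w$ by replacing every maximal block of equal letters by a block of length $N$. If $w$ is eventually constant, then $\hat w$ is finite. On finite words, $\mathsf X$ is false at the last position, and $\mathcal U_s$ needs a witness inside the word.

We claim that $w\in A$ if and only if $\hat w\models\vartheta$. For infinite $\hat w$, this is stutter invariance. Suppose that $\hat w=va^N$. Truth of a subformula at a position of $va^N$ implies its truth at the same position of $va^\omega$. For a subformula of $\mathsf X$-depth $d$, the converse holds at every position followed by at least $d$ letters. This follows by induction, because an until witness in $va^\omega$ can be taken no later than the current position or the start of the last block, whichever comes later. The claim follows.

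Define the next-block operator

$$
\bigcirc\psi:=\bigvee_{a\in\Sigma}\Big(a\wedge\big(a\,\mathcal U_s(\neg a\wedge\psi)\big)\Big).
$$

For each subformula $\chi$ and $1\le i\le N$, we construct a strong-until formula $\chi_i$ that holds on $w$ exactly when $\chi$ holds at position $i$ of $\hat w$. Conditions are unchanged, and the construction commutes with $\wedge$ and $\vee$. Set

$$
(\mathsf X\chi)_i:=\chi_{i+1}\quad(i<N),\qquad(\mathsf X\chi)_N:=\bigcirc\chi_1,
$$

$$
(\chi\,\mathcal U_s\xi)_i:=E_i\vee\big(A_i\wedge\bigcirc(A_1\,\mathcal U_sE_1)\big),
$$

where

$$
A_i:=\bigwedge_{j=i}^N\chi_j,\qquad E_i:=\bigvee_{k=i}^N\Big(\xi_k\wedge\bigwedge_{j=i}^{k-1}\chi_j\Big).
$$

The two alternatives in the until case place the witness in the current block or in a later one. By induction the construction is correct, and $\vartheta_1$ defines $A$. ∎

## References

[1] H. Han, M. Maghenem, and R. G. Sanfelice, "Certifying the LTL formula p until q in hybrid systems," arXiv:2106.06455.

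[2] T. Wongpiromsarn, U. Topcu, and A. Lamperski, "Automata theory meets barrier certificates: Temporal logic verification of nonlinear systems," *IEEE Trans. Autom. Control*, 2016.

[3] M. A. Oumer, V. Murali, and M. Zamani, "Vector certificates for ω-regular specifications," arXiv:2603.00379.

[4] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[5] A. Subbaraman and A. R. Teel, "On the equivalence between global recurrence and the existence of a smooth Lyapunov function for hybrid systems," *Systems & Control Letters*, 2016.

[6] S. Ratschan, "Converse theorems for safety and barrier certificates," arXiv:1701.03948.

[7] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," arXiv:2208.11364.

[8] Y. Meng and J. Liu, "Lyapunov-barrier characterization of robust reach-avoid-stay specifications for hybrid systems," arXiv:2211.00814.

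[9] M. Maghenem and R. G. Sanfelice, "On the converse safety problem for differential inclusions: Solutions, regularity, and time-varying barrier functions," arXiv:2201.13107.

[10] N. Abou El Wafa and A. Platzer, "Complete robust hybrid systems reachability," arXiv:2602.22853.

[11] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, "Complete certificates for temporal specifications on stochastic differential equations," arXiv:2611.41713.

[12] L. H. Landweber, "Decision problems for ω-automata," *Math. Systems Theory*, 1969.

[13] Z. Manna and A. Pnueli, "A hierarchy of temporal properties," in *Proc. PODC*, 1990.

[14] D. Harel, "Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness," *J. ACM*, 1986.

[15] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, 1994.

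[16] B. Xue, N. Zhan, M. Fränzle, J. Wang, and W. Liu, "Reach-avoid verification based on convex optimization," *IEEE Trans. Autom. Control*, 2024.

[17] A. Arnold, "A syntactic congruence for rational ω-languages," *Theoret. Comput. Sci.*, 1985.

[18] D. Perrin and J.-É. Pin, *Infinite Words*. Elsevier, 2004.

[19] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[20] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[21] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[22] E. Chang, Z. Manna, and A. Pnueli, "Characterization of temporal property classes," in *Proc. ICALP*, 1992.

[23] A. Cimatti, L. Geatti, N. Gigante, A. Montanari, and S. Tonetta, "A first-order logic characterization of safety and co-safety languages," *Log. Methods Comput. Sci.*, 2023.

[24] D. Peled and T. Wilke, "Stutter-invariant temporal properties are expressible without the next-time operator," *Inform. Process. Lett.*, 1997.
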